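# Decentralized pole placement with local memory bounded by the controllability index

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study how much memory each local controller needs in order to assign the poles of a linear network. Consider any real, strictly proper plant with $n$ scalar channels that is strongly connected and has no fixed modes, and let $\mu$ be the smaller of its controllability and observability indices. We prove that real local controllers of order $3\mu$ can assign the closed-loop characteristic polynomial arbitrarily. No genericity is assumed. If the plant has order $n\mu$, some channel needs order at least $\mu-1$, whereas the classical design uses order $n\mu-1$ in one channel. We derive consequences for vector channels, networks of heterogeneous agents, and distributed iterations with latencies. The result is an existence theorem and does not bound the gains.

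KEY WORDS: decentralized control theory; pole placement; controller order; large-scale networks; distributed algorithms

## 1. INTRODUCTION AND PROBLEM FORMULATION

Roy, Wan, Saberi and Xue [1] showed that one storage variable per processor lets a distributed iteration converge to the solution of any nonsingular system $G\mathbf x=\mathbf b$. A companion study treats stabilization and group eigenvalue placement in double-integrator networks [2]. In both works, a small memory at *every* node suffices however large the network is. The authors of [1] conclude that the architecture of a distributed controller is critical, and they ask what longer memories can achieve.

The general theory of decentralized control uses a very different architecture. Wang and Davison [3] identified the fixed modes, and Corfmat and Morse [4] proved that all poles of a strongly connected plant without fixed modes can be assigned. Their design closes all channels but one with static gains and places all the dynamics in the remaining channel. With scalar channels, that controller is essentially as large as the whole network. For centralized control, by contrast, Brasch and Pearson [5] showed that order $\mu-1$ suffices, where $\mu$ is the smaller of the controllability and observability indices. For a network of controllable agents coupled through their measurements, $\mu$ is at most the largest agent order.

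Here we prove a decentralized counterpart of the Brasch–Pearson theorem. *Under the hypotheses of Corfmat and Morse, order $3\mu$ in each scalar channel suffices for exact and arbitrary pole placement.* The evenly spread memory advocated in [1] is therefore available for every such plant.

Formally, we consider the real plant

$$\mathbf x[k+1]=A\mathbf x[k]+B\mathbf u[k],\qquad \mathbf y[k]=C\mathbf x[k],\tag{1}$$

with $N$ states and $n$ scalar channels $(u_i,y_i)$. The continuous-time problem is algebraically identical. A **fixed mode** is a common eigenvalue of the matrices $A+BKC$, with $K$ real and diagonal. The graph of a square matrix has an edge $(i,j)$ for each off-diagonal entry that is not identically zero. The plant is **strongly connected** if the graph of $C(zI-A)^{-1}B$ is. The **controllability index** is the least $j$ for which $[B,AB,\dots,A^{j-1}B]$ has rank $N$, and the observability index is defined dually.

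Channel $i$ uses $m_i$ storage variables to implement

$$q_i(z)u_i=p_i(z)y_i,\qquad q_i\text{ monic of degree }m_i,\quad \deg p_i\le m_i,\tag{2}$$

with real coefficients. The orders $m_1,\dots,m_n$ **permit arbitrary pole placement** if every real monic polynomial of degree $N+\sum m_i$ is the closed-loop characteristic polynomial for some controllers (2). As in [1, 3, 4], the design may use the whole model, but the implementation is decentralized.

We close the formulation by relating it to earlier work on controller order. The closest study is that of Anderson and Linnemann [6], who distributed the dynamics of a stabilizing controller between two scalar channels, for almost all plants. Ravi, Rosenthal and Wang [7], Wang [8], and Leventides and Karcanias [9] treat any number of channels, and obtain low orders for generic plants or under nondegeneracy conditions. Networks are usually far from generic, because of sparsity, symmetry and repeated agents. More recent work treats arbitrary information structures [10] and communicating controllers [11]. To our knowledge, no bound in terms of $\mu$ alone was known for all plants satisfying the hypotheses of [4].

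Our starting point is an idea of Wang [12], developed in [13, 14]. One finds a *dependent compensator*, whose closed-loop polynomial vanishes identically, and linearizes around it. If the linearization is onto, scaling gives every polynomial. For structured plants it may never be onto at low order (Example 1). We determine the structure of this failure and overcome it with a topological degree. Over the reals this requires some additional controller poles, and we show that they can be shared evenly among the channels.

## 2. RESULTS: DESIGN FOR ARBITRARY POLE PLACEMENT

We first restate the problem in polynomial form. We then study a local model, show that it describes every singular point of a suitable dependent compensator, and prove the main theorems.

### 2.1. Preliminaries

Let $\nu_i,\mu_j$ be nonnegative integers. Let $a(z),b(z)$ be real $n\times n$ polynomial matrices, with rows $a_i,b_i$, whose $(i,j)$ entries have degree at most $\nu_i+\mu_j$. Put

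$$\mu=\max_j\mu_j,\qquad \ell_i=\nu_i+\mu,\qquad N=\sum\nu_i+\sum\mu_j.$$

The *value at $\infty$* of a polynomial with a degree bound is its coefficient of the highest permitted power. For polynomials $p_i,q_i$ of degree at most $m_i$, not necessarily monic, define

$$\Phi(p,q)=\det\big(\operatorname{diag}(p)\,b-\operatorname{diag}(q)\,a\big).\tag{3}$$

Its degree is at most $N+\sum m_i$. We use two assumptions.

**(A1)** For each $z\in\mathbb C\cup\{\infty\}$, the determinant of $\operatorname{diag}(p)b(z)-\operatorname{diag}(q)a(z)$ is nonzero for some constant vectors $p,q$.

**(A2)** For each nonempty proper set $I$ of channels, the rows $a_i,b_i$ with $i\in I$ have rank greater than $|I|$ over $\mathbb R(z)$.

If $b$ is invertible, the rank in (A2) equals $|I|$ plus the rank of the $I\times I^c$ block of $ab^{-1}$. Thus (A2) says that $ab^{-1}$ has a strongly connected graph. The same holds with $a$ and $b$ exchanged.

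We use standard properties of the local Brouwer degree at an isolated zero [15]. It is homotopy invariant, multiplicative for product maps, and positive for holomorphic maps. If it is nonzero, the image contains a neighborhood of zero. A map $(\kappa,w)\mapsto(y(\kappa,w),w)$ has the same local degree as $y(\cdot,0)$. The following form of Lyapunov–Schmidt reduction will connect the local and global problems.

**Lemma 1**

Let $\Phi(\theta)\in\mathbb R^d$, $x(\theta)\in\mathbb R^D$, $\Psi(\theta,x)\in\mathbb R^D$ and $J(\theta)\in\mathbb R^{D\times d}$ be smooth near the origin. Suppose that $\Phi(0)=0$, $x(0)=0$, $\Psi(\theta,0)=0$ and

$$\Psi(\theta,x(\theta))=J(\theta)\Phi(\theta).\tag{4}$$

Write $\Phi',x'$ for the derivatives at $0$, and $\Psi'=\partial_x\Psi(0,0)$. Assume that

(i) $\Psi(\theta,x)\ne0$ for small $\theta$ and small $x\neq0$, and $\Psi(0,\cdot)$ has nonzero local degree;

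(ii) $x'$ maps $\ker\Phi'$ onto $\ker\Psi'$;

(iii) $J(0)$ induces an isomorphism from $\operatorname{coker}\Phi'$ to $\operatorname{coker}\Psi'$.

Then the image of $\Phi$ contains a neighborhood of zero.

*Proof*

Choose a complement $Y$ of $\operatorname{im}\Phi'$ and a projection $\Pi$ of $\mathbb R^D$ onto $\ker\Psi'$. By (iii) and the implicit function theorem, the equations

$$\Psi(\theta,x)=J(\theta)y,\qquad \Pi x=\kappa,\qquad y\in Y,$$

have a unique small solution $(x,y)$. Write $y=y(\theta,\kappa)$. By (i), $y(\theta,\kappa)\neq0$ for $\kappa\ne0$. As coordinates for $x$, we may use $\Pi x$ and the component of $\Psi(0,x)$ in $\operatorname{im}\Psi'$ along $J(0)Y$. This shows that $y(0,\cdot)$ has the same degree as $\Psi(0,\cdot)$, up to sign.

Let $w(\theta)$ be the component of $\Phi(\theta)$ in $\operatorname{im}\Phi'$ along $Y$. By (ii), $\theta\mapsto(\Pi x(\theta),w(\theta))$ is a submersion at $0$. Let $\theta(\kappa,w)$ be a local right inverse with $\theta(0,0)=0$. Then $\Phi(\theta(\kappa,w))=w+\hat y(\kappa,w)$ with $\hat y\in Y$, and (4) gives $\hat y(\kappa,0)=y(\theta(\kappa,0),\kappa)$. The homotopy $y(s\theta(\kappa,0),\kappa)$, $0\le s\le1$, has no zero with $\kappa\neq0$. Hence $(\kappa,w)\mapsto\Phi(\theta(\kappa,w))$ has nonzero local degree. □

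### 2.2. A local pole placement problem

A **nested family** on a finite ordered set $V$ is a finite list of nonempty subsets, any two of which are disjoint or comparable by inclusion. Repetitions are allowed. The **owner** of a member is its least element. Let $d_i$ be the number of members owned by $i$, and let $D=\sum d_i$. For $S\subseteq V$, let $o(S)$ be the number of members disjoint from $S$.

Given power series $g_S$ with $g_S(0)\ne0$, consider the map

$$\Psi(P)=\sum_{\emptyset\ne S\subseteq V}g_S(z)\,z^{o(S)}\prod_{i\in S}P_i(z)\pmod{z^D},\qquad \deg P_i<d_i.\tag{5}$$

Its domain and target both have dimension $D$. The complex case of the next lemma is akin to Friedland's theorems on inverse eigenvalue problems [16].

**Lemma 2**

Let $D>0$. Then $\Psi(P)\ne0$ for small $P\neq0$, uniformly under small changes of the $g_S(0)$. The local degree of $\Psi$ is positive if the scalars are complex, or if they are real and every $d_i$ is even.

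*Proof*

Delete the elements with $d_i=0$, which play no role. Order the members by inclusion, ordering equal sets arbitrarily. The members owned by $i$ form a chain. If $H$ is the $j$th lowest of them, let $x_H$ be the coefficient of $z^{j-1}$ in $P_i$. Nestedness gives the following property.

$(*)$ If $j\in H$ is not the owner of $H$, then all members owned by $j$ lie strictly below $H$.

Let $\mathcal I$ be the set of members $H$ such that $x_{H'}=0$ for all $H'\le H$. We claim that, for small $P\neq0$,

$$\operatorname{ord}_z\Psi(P)=|\mathcal I|.\tag{6}$$

Let $n_i$ count the members of $\mathcal I$ owned by $i$, so that $\operatorname{ord}P_i\ge n_i$. Consider a set $S$ with $P_j\ne0$ for all $j\in S$. If all members strictly below $H$ lie in $\mathcal I$, then by $(*)$ the set $S$ can meet $H$ only in its owner. Each member of $\mathcal I$ is therefore counted in $o(S)$ or in $\sum_{j\in S}n_j$, and the term indexed by $S$ has order at least $|\mathcal I|$.

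Equality forces $S$ to meet every minimal member $H$ outside $\mathcal I$, and hence to contain the set $S_0$ of their owners. These members have $x_H\ne0$, and equality does hold for $S_0$. The coefficient of $z^{|\mathcal I|}$ is thus the product of these $x_H$ times $g_{S_0}(0)+O(\|P\|)$. This proves (6), the first assertion, and the complex case.

For the real case we use induction on $D$. Order the coordinates by owner and then by power of $z$. If $D=2$, the map is linear with determinant $g_{\{i\}}(0)^2>0$.

Let $D\ge4$. By $(*)$, and because every $d_i\geq2$, a downward closed pair $\{H,H'\}$ consists either of two copies of one singleton or of two different singletons. For each such pair, $z^{-2}\Psi$ restricts to a map between spaces of dimension $D-2$ on $\{x_H=x_{H'}=0\}$. By Sard's theorem, these maps have a small common regular value $\psi$ with $\psi(0)\neq0$. We count the preimages of $z^2\psi$ in a small cube. By (6), each has $\mathcal I=\{H,H'\}$ for one such pair.

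Suppose that $H$ and $H'$ are copies of $\{i\}$. Writing $P_i=z^2\tilde P_i$ identifies the restricted map with (5) for the family without $H,H'$. The Jacobian of $\Psi$ is block triangular. One block is the Jacobian of the restricted map. The other is multiplication by $\partial\Psi/\partial P_i$ modulo $z^2$, whose determinant is the square of the constant term of $\partial\Psi/\partial P_i$. This term is nonzero, since making $P_i(0)$ nonzero empties $\mathcal I$. These preimages therefore contribute the degree of the smaller problem, which is positive by induction.

Suppose instead that $H$ and $H'$ are different singletons. Since $\Psi$ is affine in each of $x_H,x_{H'}$, (6) shows that its first two coefficients are

$$u_0x_Hx_{H'}\qquad\text{and}\qquad u_1x_H+u_2x_{H'}+u_3x_Hx_{H'},$$

where the $u_j$ depend on the other coordinates and $u_0u_1u_2\neq0$ at the preimage. Solve the last $D-2$ equations for the other coordinates, and then the second equation for $x_{H'}$. The first coefficient becomes $cx_H^2+O(x_H^3)$ with $c\ne0$. This preimage is isolated and contributes degree zero.

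Finally, a pair of the first kind exists, because the last element of $V$ owns only singletons. The total degree is thus positive. □

### 2.3. A dependent compensator and its singular points

Assume (A1), (A2) and $n\ge2$. For $\xi\in\mathbb C^n$, put

$$M(z,\xi)=\operatorname{diag}(a\xi)\,b-\operatorname{diag}(b\xi)\,a.$$

Since $M\xi=0$, the choice $p=a\xi$, $q=b\xi$ always gives a dependent compensator. We need to understand the points where $M$ has corank at least two.

Where $b$ is invertible and $v=b\xi$ has no zero entry, define

$$T=ab^{-1},\qquad \pi_i(z,v)=\frac{(Tv)_i}{v_i},\qquad L=\operatorname{diag}(v)^{-1}(\operatorname{diag}\pi-T)\operatorname{diag}(v).$$

Direct calculation gives

$$M=\operatorname{diag}(v)^2L\operatorname{diag}(v)^{-1}b,\qquad \partial\pi/\partial v=-L\operatorname{diag}(v)^{-1}.\tag{7}$$

Let $f_S(z,v)$ be the principal minor of $L$ on the complement of $S$, with the empty minor equal to $1$. Then

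$$\det(\operatorname{diag}(\pi+\delta)-T)=\sum_{S\ne\emptyset}f_S\prod_{i\in S}\delta_i.\tag{8}$$

The matrix $L$ is a graph Laplacian, with $i$th row $\sum_{j\neq i}(T_{ij}v_j/v_i)(\mathbf e_i-\mathbf e_j)^T$. A *forest rooted at $S$* is a map $\varphi:S^c\to\{1,\dots,n\}$ without cycles or fixed points. Expanding by rows shows that each maximal minor of the rows of $L$ outside $S$ is an integer combination of the forest products $\prod_{i\notin S}T_{i\varphi(i)}v_{\varphi(i)}/v_i$. For $f_S$ all coefficients equal $1$, which is the matrix-tree theorem.

Fix $z_0$ where $T$ is holomorphic, and give edge $(i,j)$ the cost $c_{ij}=\operatorname{ord}_{z_0}T_{ij}$. With $v$ indeterminate,

$$\operatorname{ord}_{z_0}f_S=\text{the least cost of a forest rooted at }S.\tag{9}$$

The inequality $\ge$ is clear. For $\le$, take a leaf $j\notin S$ of a cheapest forest, and set $v_j=0$ in the polynomial $f_S\prod_{i\notin S}v_i$. This cannot lower the order. The result is $\sum_{l\ne j}T_{jl}v_l$ times the corresponding polynomial for the graph without $j$, and induction finishes the proof. In particular, $f_{\{i\}}\not\equiv0$ for every $i$ whenever the graph is strongly connected. This also applies to constant matrices $T$.

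**Lemma 3**

Let $Z$ be an irreducible hypersurface in the $(z,v)$ domain above, on which $L$ has generic corank $r\ge2$. Let $V$ be a set of $r$ indices such that the rows of $L$ outside $V$ are generically independent on $Z$. Then there is a nested family on $V$ with the following property. For every nonempty $S\subseteq V$, all maximal minors of the rows outside $S$ vanish on $Z$ to order at least $o(S)$, and $f_S$ vanishes to order exactly $o(S)$.

*Proof*

*Case 1: $Z=\{z=z_0\}$.* We use the dual construction for cheapest arborescences, due to Edmonds and Fulkerson (see [17]). Start with an empty list of sets. Call an edge $(i,j)$ *tight* if it leaves exactly $c_{ij}$ members of the list. While the graph of tight edges is not strongly connected, append one of its strong components that no tight edge leaves.

No edge ever leaves more than $c_{ij}$ members, so the process stops. Tight edges stay tight. Hence the list is nested, and each member is strongly connected by tight edges inside it.

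A forest rooted at $S$ leaves every member disjoint from $S$, so it costs at least $o(S)$. To attain this bound, grow a set $U$, starting from $S$. Among the members and the full vertex set, take a minimal $H$ that meets $U$ but is not contained in $U$. Choose a tight edge from some $i\in H\setminus U$ into $H\cap U$, and add $i$ to $U$. By minimality, each member that this edge leaves was disjoint from $U$. The resulting forest therefore leaves only members disjoint from $S$, each at most once.

The forest expansion and (9) now give the asserted orders. Independence of the rows outside $V$ gives $o(V)=0$, so intersecting the members with $V$ yields the required family.

*Case 2: $z$ is not constant on $Z$.* We take one singleton for each element of $V$, so that $o(S)=r-|S|$. The rows outside $S$ have rank deficiency at least $r-|S|$ on $Z$, which gives the lower bound.

For equality, work near a generic point of $Z$ and freeze $z$. Then $T$ is a constant matrix with a strongly connected graph. Also $Z$ is a smooth hypersurface $\{h(v)=0\}$, with $dh\neq0$, that locally coincides with the set where the corank is at least two.

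The polynomial $F(k)=\det(\operatorname{diag}k-T)$ is irreducible. Indeed, the factors of a proper factorization would involve disjoint variables, and one would vanish identically on the image of $\pi$. Then $f_{\{i\}}=(\partial_iF)\circ\pi$ would vanish identically for a variable $k_i$ of the other factor.

Let $W=\ker(\operatorname{diag}\pi(v)-T)$ for $v\in Z$. Nearby points of $W$ have the same image under $\pi$ and the same corank, so they lie in $Z$. By (7), $\ker d\pi=W$. Thus $\pi|_Z$ has constant rank $n-r-1$.

The rows of $d\pi$ outside $V$ span its row space. Hence there is a set $E\supset V$ of size $r+1$ such that $\pi(Z)$ is locally a graph $k_j=y_j(k_{E^c})$, $j\in E$. Put $w_j=k_j-y_j(k_{E^c})$. The function $F$ is affine in each $w_j$ and vanishes to order at least $r$ on this graph. Therefore

$$F=\sum_{j\in E}c_j\prod_{l\in E\setminus\{j\}}w_l+c\prod_{l\in E}w_l,\tag{10}$$

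with coefficients depending on $k_{E^c}$.

No $c_j$ vanishes identically. Otherwise $F$, and hence $\partial_lF$ for $l\in E\setminus\{j\}$, would vanish on $\{w_j=0\}$. The irreducible polynomial $F$ would then divide the nonzero polynomial $\partial_lF$, which is impossible. We may thus assume that all $c_j\neq0$ at our point.

Let the columns of $\Delta$ and $\Gamma$ be bases of the left and right kernels of $\operatorname{diag}k-T$, and denote their rows by $\Delta_j,\Gamma_j$. The part of (10) of degree $r$ is a nonzero multiple of $\det\sum_{j\in E}w_j\Delta_j^T\Gamma_j$. By the Cauchy–Binet formula, any $r$ of the rows $\Delta_j$, $j\in E$, are independent, and likewise for $\Gamma$. Up to scale there are thus unique relations $\sum_E\beta_j\Delta_j=0$ and $\sum_E\gamma_j\Gamma_j=0$. All their coefficients are nonzero, and $c_j$ is proportional to $\beta_j\gamma_j$.

Write $w_j\circ\pi=h\kappa_j$. Differentiate $(\operatorname{diag}\pi-T)v=0$ in a direction transverse to $Z$ that leaves $k_{E^c}$ stationary. This gives $\sum_E\kappa_jv_j\Delta_j=0$. Moreover $\kappa\ne0$, because $\ker d\pi$ is tangent to $Z$. Hence $\kappa_j$ is proportional to $\beta_j/v_j$, with a nonzero factor.

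Now differentiate (10) in the variables of $S$. At our point,

$$\frac{f_S}{h^{r-|S|}}=\prod_{l\in E\setminus S}\kappa_l\sum_{j\in E\setminus S}\frac{c_j}{\kappa_j}=(\text{nonzero factor})\sum_{j\in E\setminus S}\gamma_jv_j.$$

Since $1\le|E\setminus S|\le r$, the last sum is a nonzero linear function on $W$. Moving $v$ slightly within $W$, and so within $Z$, makes it nonzero. □

We now choose the dependent compensator. Two changes of coordinates preserve (A1), (A2) and the surjectivity of $\Phi$.

First, substitute $z_*+1/z$ for $z$ and multiply each polynomial by $z$ to its permitted degree. For generic real $z_*$, (A2) then holds for the constant matrices $a(\infty),b(\infty)$.

Second, rotate each pair $(a_i,b_i)$, together with $(p_i,q_i)$, through a generic real angle. This leaves $M$ unchanged. By (A1), it makes $b$ invertible at $\infty$ and at any prescribed finite set of points.

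The set where $M(z,\xi)$ has corank at least two is a proper algebraic subset of $\mathbb C^{1+n}$, since $f_{\{i\}}\not\equiv0$. Each set $\{a_i\xi=b_i\xi=0\}$ has codimension at least two, because $a_i,b_i$ never vanish together by (A1) and are generically independent by (A2). Generic rotations therefore ensure that no hypersurface component of the corank locus lies in $\{\det b\,\prod_i b_i\xi=0\}$. Lemma 3 then applies to every such component.

Let $\mathcal X$ be the space of real polynomial vectors $\xi$ with $\deg\xi_j\le\mu-\mu_j$. Its complexification evaluates onto $\mathbb C^n$ at every point, including $\infty$. By dimension counting and Sard's theorem, the graph of a generic $\xi$ avoids any prescribed algebraic set of codimension two and crosses the hypersurfaces above transversally. The exceptions lie in a proper algebraic set, so $\xi$ can be chosen real. We fix such a $\xi$, write $M(z)=M(z,\xi(z))$, and obtain the following properties.

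**(G1)** The polynomials $p_i^0=a_i\xi$ and $q_i^0=b_i\xi$, of degree at most $\ell_i$, have no common zero in $\mathbb C\cup\{\infty\}$.

**(G2)** Any $n-1$ rows of $M(\infty)$ are independent.

**(G3)** Call $\lambda\in\mathbb C$ **singular** if $M(\lambda)$ has corank $r_\lambda\ge2$. At such a point, $\det b\prod q_i^0\neq0$. The curve $(z,q^0(z))$ crosses exactly one component $Z$ there, transversally, at a smooth point where the corank has its generic value. At that point each $f_S$ is a power of a local equation of $Z$ times a nonvanishing function.

The number of singular points can grow with $n$. The next lemma shares them among the channels.

**Lemma 4**

For each singular $\lambda$, one can choose a set $V_\lambda$ of size $r_\lambda$ and an element $i_\lambda\in V_\lambda$ so that the following hold. The rows of $M(\lambda)$ outside $V_\lambda$ are independent, and each channel $i$ belongs to at most $2\ell_i$ of the sets $V_\lambda\setminus\{i_\lambda\}$.

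*Proof*

Let $\kappa_\lambda(I)$ be $|I|$ minus the rank of the rows $I$ of $M(\lambda)$. For nonempty $I$, delete one element to obtain $I'$. By (G2), the rows $I'$ have a maximal minor that is not identically zero. Its degree is at most $\sum_{I'}2\ell_i$, and its order at $\lambda$ is at least $\kappa_\lambda(I')\ge\kappa_\lambda(I)-1$. Hence

$$\sum_\lambda\max\{\kappa_\lambda(I)-1,0\}\le\sum_{i\in I}2\ell_i.\tag{11}$$

The admissible sets $V_\lambda$ are the bases of the dual of the row matroid of $M(\lambda)$. Truncate this dual to rank $r_\lambda-1$. The rank of $I^c$ is then $r_\lambda-1-\max\{\kappa_\lambda(I)-1,0\}$.

On the pairs $(\lambda,i)$, consider the direct sum of these truncations and the partition matroid that allows $2\ell_i$ pairs for channel $i$. Edmonds' intersection theorem [18] says that the largest common independent set of two matroids has size $\min_X(\operatorname{rank}_1X+\operatorname{rank}_2X^c)$. Here it suffices to take $X^c$ to consist of all pairs with $i$ in some set $I$, charging $2\ell_i$ for each $i\in I$. By (11), the minimum is $\sum(r_\lambda-1)$. A largest common independent set thus contains $r_\lambda-1$ elements for each $\lambda$. Extend each of these sets to a basis by adding an element $i_\lambda$. □

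### 2.4. Pole placement without genericity assumptions

**Theorem 1**

Assume (A1) and (A2), and let $m_i\ge3\ell_i$ for all $i$. Then every real polynomial of degree at most $N+\sum m_i$ equals $\Phi(p,q)$ for some real $p_i,q_i$ of degree at most $m_i$.

*Proof*

For $n=1$ this is Bézout's identity. Let $n\ge2$, and make the choices of Section 2.3. We shall apply Lemma 1. Of each conjugate pair of nonreal singular points, we use only one.

*Step 1: the controllers.* At a singular point $\lambda$, order $V_\lambda$ with $i_\lambda$ first. Take the nested family of Lemma 3, and let $\omega_i$ be the number of members owned by $i$. Put $e_i=1$ if $\lambda$ is real, $i\in V_\lambda\setminus\{i_\lambda\}$ and $\omega_i$ is odd. Otherwise put $e_i=0$.

Enlarge the family by a singleton $\{i\}$ whenever $e_i=1$. Add one or two copies of $V_\lambda$, so that $i_\lambda$ owns an even number of members. Write $o^+,d_i,D$ for the counts in the enlarged family. Then $d_i=\omega_i+e_i$ for $i\neq i_\lambda$, and

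$$o^+(S)=o(S)+\sum_{i\notin S}e_i\qquad(S\ne\emptyset).$$

If $\lambda$ is real, all $d_i$ are even.

Let $\Lambda_i$ be the set of singular points at which $e_i=1$. By Lemma 4, $|\Lambda_i|\le2\ell_i\le m_i-\ell_i$. Pad $\Lambda_i$ to exactly $m_i-\ell_i$ real points. Use distinct padding points for distinct channels, chosen so that any $n-1$ rows of $M$ are independent there and no $q_j^0$ vanishes. Consider the controllers

$$k_i=\frac{\tilde p_i}{\tilde q_i}+\sum_{\lambda\in\Lambda_i}\frac{\rho_{i\lambda}}{z-\zeta_\lambda},\qquad q_i=\tilde q_i\prod_{\lambda\in\Lambda_i}(z-\zeta_\lambda),\qquad p_i=k_iq_i,\tag{12}$$

where $\tilde p_i,\tilde q_i$ have degree at most $\ell_i$. The real parameter is $\theta=(\tilde p-p^0,\tilde q-q^0,\rho)$, and $\Phi=0$ at $\theta=0$. At padding points we keep $\zeta_\lambda=\lambda$. The other $\zeta_\lambda$ are determined next.

*Step 2: a local normal form.* Fix a singular $\lambda$, and relabel so that $V_\lambda=\{1,\dots,r\}$ in its chosen order. Let $\mathcal O$ be the Banach algebra of bounded holomorphic functions on a sufficiently small disc about $\lambda$. If $\lambda$ is real, we require them to be real on the real axis.

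Evaluate $L$ along $v=q^0(z)$. For $1\le j\le r$, let $Q_j$ be the cokernel over $\mathcal O$ of its rows $j+1,\dots,n$. The dimension of $Q_j$ is the least order of a maximal minor of these rows. By Lemma 3 and (G3), this is $o(\{1,\dots,j\})$. Thus $Q_r=0$, and the kernel of $Q_{j-1}\to Q_j$, which is generated by $\mathbf e_j$, has dimension $\omega_j$.

The columns of $L$ sum to zero and $f_{\{1\}}\not\equiv0$. It follows that every element of $\mathcal O^n$ has a unique decomposition

$$Lw+\delta,\qquad w_1=0,\quad \delta_1\in\mathcal O,\quad \deg\delta_j<\omega_j\ (2\le j\le r),\quad \delta_j=0\ (j>r),\tag{13}$$

where $w\in\mathcal O^n$ and $\delta_2,\dots,\delta_r$ are polynomials.

By (7) and the inverse function theorem, each element of $\mathcal O^n$ near $\pi(z,q^0)$ is uniquely of the form $\pi(z,v)+\delta$. Here $v$ is near $q^0$ with $v_1=q^0_1$, and $\delta$ is small and as in (13). Both depend smoothly on the given element. Apply this to $k$ in (12), with the terms having a pole at $\zeta_\lambda$ removed.

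The curve $(z,v(z))$ crosses $Z$ at a unique point near $\lambda$, which is real when $\lambda$ is real. We require $\zeta_\lambda$ to equal this point, for all singular $\lambda$ simultaneously. At $\theta=0$, the crossing point is $\lambda$ regardless of $\zeta$. The implicit function theorem therefore gives a smooth solution $\zeta(\theta)$.

Restore the removed terms and put $\tau=z-\zeta_\lambda$. Then $k=\pi(z,v)+\delta$, where

$$\delta_1=P_1(\tau)+\tau^{d_1}\gamma(\tau),\qquad \tau^{e_j}\delta_j=P_j(\tau)\quad(2\le j\le r),$$

with $\deg P_j<d_j$ and $\gamma$ holomorphic. Both $P$ and $\gamma$ vanish at $\theta=0$. By (8), Lemma 3 and (G3),

$$\Phi=U\sum_{\emptyset\neq S\subseteq V_\lambda}g_S\,\tau^{o^+(S)}\prod_{j\in S}(\tau^{e_j}\delta_j),$$

where $U$ and the $g_S$ do not vanish at $\tau=0$.

Since $1$ owns every member containing it, $d_1+o^+(S\cup\{1\})\ge o^+(S)$. The terms involving $\gamma$ can thus be absorbed into small changes of the $g_S$, except for one term divisible by $\tau^D$. Hence $\Phi/U$ modulo $\tau^D$ has the form (5), with coefficients depending smoothly on $\theta$.

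Let $x(\theta)$ collect the coefficients of the $P_j$ at all singular points, and let $\Psi$ be the product of the resulting maps (5). Let $J(\theta)$ send a polynomial $\phi$ to the list of truncations $\phi/U\bmod\tau^D$. Then (4) holds, and Lemma 2 gives condition (i) of Lemma 1.

*Step 3: the linearization.* Put $s_i=\prod_{\lambda\in\Lambda_i}(z-\lambda)$ and $M^+=\operatorname{diag}(s)M$. By (G1), $\xi$ has no zero, so $\operatorname{adj}M^+=\xi\eta^T$ for a real polynomial vector $\eta$. Let $t$ be the greatest common divisor of its entries. By the choice of padding points, the roots of $t$ are exactly the singular points.

For a tangent vector $\dot\theta$ at $0$, put

$$R_i=\dot p_iq_i^0-\dot q_ip_i^0=s_i(q_i^0)^2\dot k_i=s_i(\dot{\tilde p}_iq_i^0-\dot{\tilde q}_ip_i^0)+(q_i^0)^2\sum_{\lambda\in\Lambda_i}\dot\rho_{i\lambda}\frac{s_i}{z-\lambda}.$$

By (G1) and interpolation on $\Lambda_i$, the vector $R$ ranges over the whole space $\mathcal R$ defined by $\deg R_i\le m_i+\ell_i$. Jacobi's formula gives $\Phi'\dot\theta=\eta^TR$. Also, $x'\dot\theta$ is read off from the polar parts of $\dot k$ and the decomposition (13), so it depends only on $R$.

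Near a singular point, $R\mapsto\eta^TR$ maps $\mathcal O^n$ onto $t\mathcal O$. Decompose the corresponding $\dot k$ into $Lw$, the polynomials $P_j$, and the remainder $\gamma$. The functional kills $Lw$, and maps the remainders bijectively onto $\tau^D\mathcal O$. On the $P_j$, it agrees modulo $\tau^D$ with $U$ times the local block of $\Psi'$. That block therefore has image $t\mathcal O/\tau^D\mathcal O$. By the Chinese remainder theorem,

$$\operatorname{coker}\Psi'\cong\mathbb R[z]/(t),\qquad \dim\ker\Psi'=\deg t.\tag{14}$$

Let $\mathcal N=\{R\in\mathcal R:\eta^TR=0\}$. Differentiating (4) shows that $x'$ maps $\mathcal N$ into $\ker\Psi'$. We claim that the kernel of this map lies in $M^+\mathcal X$.

Let $R$ be in that kernel. At each singular point the $P_j$ vanish, and then so does $\gamma$. By (7), $R$ lies locally in the image of $M^+$. At every other finite point, $M^+$ has corank one, and the same conclusion follows from $\eta^TR=0$. The Smith form now gives $R=M^+\chi$ for a real polynomial vector $\chi$.

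Suppose that $\max_j(\deg\chi_j+\mu_j)=\mu+l$ with $l>0$. The degree bounds on $R$ put the leading coefficient vector of $\chi$ in $\ker M(\infty)$, which is spanned by $\xi(\infty)$. Subtracting a multiple of $z^l\xi$ lowers $l$. We eventually reach $\chi\in\mathcal X$, which proves the claim.

Put $d=N+\sum m_i+1$. The image of $\Phi'$ consists of multiples of $t$, and $M^+\xi=0$. Therefore

$$\dim\mathcal R-d+\deg t\ \le\ \dim\mathcal N\ \le\ \dim\mathcal X-1+\dim x'(\mathcal N)\ \le\ \dim\mathcal X-1+\deg t.$$

But

$$\dim\mathcal R-d=n(\mu+1)-\sum\mu_j-1=\dim\mathcal X-1,$$

so all three inequalities are equalities. The last gives condition (ii). The first says that $\operatorname{im}\Phi'$ consists of *all* multiples of $t$ of degree below $d$. With (14), this gives condition (iii).

By Lemma 1, every sufficiently small polynomial is a value of $\Phi$. Since $\Phi$ is linear in $(p_1,q_1)$, scaling that pair gives every polynomial. □

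We now obtain the main result.

**Theorem 2**

Suppose that the plant (1) is strongly connected and has no fixed modes. Let $\mu$ be the smaller of its controllability and observability indices. Then any orders $m_i\ge3\mu$ permit arbitrary pole placement.

Conversely, orders that permit arbitrary pole placement satisfy $\sum m_i\ge N-n$. In particular, if $N=n\mu$, then $\max_i m_i\ge\mu-1$.

*Proof*

The absence of fixed modes implies controllability and observability. Transposing the plant if necessary, we may assume that $\mu$ is the controllability index. There is a factorization $(zI-A)^{-1}B=X(z)a(z)^{-1}$ with $\det a=\det(zI-A)$, in which $a$ is column reduced and its column degrees $\mu_j\geq0$ have sum $N$ and maximum $\mu$ [19].

Put $b=CX$ and $\nu_i=0$. Then $b(\infty)=0$ and $\det a(\infty)=1$, and the closed-loop characteristic polynomial is $(-1)^n\Phi(p,q)$. The absence of fixed modes gives (A1), and strong connectivity gives (A2).

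By Theorem 1, any monic target of degree $N+\sum m_i$ equals $(-1)^n\Phi(p,q)$. Comparing leading coefficients gives $\prod q_i(\infty)=1$. Dividing each pair by $q_i(\infty)$ yields controllers of the form (2) without changing $\Phi$.

Conversely, the $\sum(2m_i+1)$ controller coefficients must map polynomially onto a space of dimension $N+\sum m_i$. □

*Remark*

The additional $2\ell_i$ poles serve only to correct parity at real singular points. If complex coefficients are allowed, we may take all $e_i=0$ and use the complex case of Lemma 2 at every singular point. The same proof then gives order $\mu$ in each channel.

### 2.5. Vector channels, agent networks and iterations

**Corollary 1**

Suppose that channel $i$ has $\alpha_i$ inputs and $\beta_i$ outputs, that $B$ has no zero column, and that $C$ has no zero row. If there are no fixed modes under block-diagonal feedback and the block transfer graph is strongly connected, then local orders $3\mu\alpha_i\beta_i$ permit arbitrary pole placement.

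*Proof*

Treat each input–output pair within a channel as a scalar channel. Repeating columns of $B$ and rows of $C$ changes neither $\mu$ nor the fixed modes. By minimality of the plant, every input affects some output and every output is affected by some input. A signal path that reaches an output can continue from any input of the same channel. The scalar channels are therefore strongly connected, and Theorem 2 applies. □

The row degrees $\nu_i$ in Theorem 1 let each agent's memory depend on its own order alone.

**Corollary 2**

Let agent $i$ be a minimal, strictly proper, single-input single-output system of order $\nu_i\geq1$, with output $w_i$. Let it measure $y_i=\sum_jg_{ij}w_j$. Assume that $G$ is nonsingular and that no pole of any agent is a zero of any agent. Then local orders $3\nu_i$ permit arbitrary pole placement.

*Proof*

Permute $G$ to block triangular form with irreducible diagonal blocks. The closed-loop polynomial factors accordingly, and each factor has even degree. Any real target can be split in the same way, so we may assume that $G$ is irreducible.

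Write the agents' transfer functions as $\beta_i(z)/\alpha_i(z)$, with $\alpha_i$ monic. Take $a=\operatorname{diag}(\alpha)$, $b=\operatorname{diag}(\beta)G$ and $\mu_j=0$. At every point, including $\infty$, one of $a,b$ is invertible, which gives (A1). Irreducibility gives (A2). Apply Theorem 1 and normalize as before. □

For instance, consider the setting of [1], with the added feature that the increments of processor $i$ take effect after a latency of $\tau_i$ steps. The agents are then $1/((z-1)z^{\tau_i})$. Drive each controller by the local residual $(G\mathbf x-\mathbf b)_i$, and place all poles at zero. With $3(\tau_i+1)$ storage variables at processor $i$, the iteration reaches $G^{-1}\mathbf b$ within $4\sum(\tau_i+1)$ steps in exact arithmetic.

### 2.6. Example 1: a ring of agents

Let $n\ge2$ agents $1/z^\nu$ be arranged in a directed ring, each measuring only its predecessor. Then $N=n\nu$, $\mu=\nu$, and the closed-loop polynomial is

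$$z^N\prod q_i-\prod p_i.$$

If only one channel is dynamic, it needs order $N-1$, since otherwise the coefficient of $z^{N-1}$ is zero. Theorem 2 uses order $3\nu$ for every $n$.

Linearization at a dependent compensator cannot establish any common order $m<N$ here. If no $p_i$ is the zero polynomial, dependence forces at least two of them to vanish at $0$. Every first variation then vanishes at $0$. Otherwise some $p_i$ and some $q_j$ are zero, and the linearization has rank at most $2m+2<N+nm+1$.

### 2.7. Example 2: the real obstruction

In (5), take the family $\{1\},\{2\}$ and all $g_S=1$. Then $\Psi=P_1P_2+z(P_1+P_2)$ with real constants $P_i$, and no positive constant is attained. Doubling both members gives $\Psi=(z^2+P_1)(z^2+P_2)-z^4$. This map is onto, because every real monic quartic is a product of real monic quadratics.

Real coefficients can also raise the required order globally. In Example 1, take $\nu=1$, $n\ge3$, first-order controllers, and the target $z^{2n}+z^2+1$. We would need $-\prod p_i=1+z^2+cz^n$. The squared reciprocals of its roots sum to $-2$, so it is not a product of real factors of degree at most one. Order $\mu$ therefore does not always suffice over the reals.

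## 3. CONCLUSIONS AND FUTURE WORK

We have shown that every strongly connected plant (1) without fixed modes admits arbitrary pole placement by real decentralized controllers of order $3\mu$. Two conclusions follow.

- The concentration of dynamics in one channel, characteristic of the classical design, can always be avoided when $\mu$ is small compared with the plant order.
- For plants of order $n\mu$, the least possible maximum local order lies between $\mu-1$ and $3\mu$, whatever the topology and the number of channels.

Several questions remain open.

- We do not know whether the factor $3$ can be lowered, or whether $\mu$ can be replaced by a constant multiple of $\lceil N/n\rceil$ when the controllability indices are very unequal.
- The proof gives no efficient design procedure and no bounds on gains, transients or sensitivity. The trade-off between memory and robustness raised in [1] is not settled here.
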